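\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wu}{\omega^{\mathrm u}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}}

\title{Sharp Buffer Bounds for Linear Control of\\ bittide Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the elastic buffers of a bittide system must be when
the clocks are controlled by linear feedback and each oscillator has an
unknown constant error within a given tolerance. We use a fluid model with
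zero latency, synchronous sampling and a common start. If the controllers may
be designed for the graph and may exchange messages, then on every graph the
optimal buffer size equals, up to universal constants, a modulus that measures
how well the graph can be randomly partitioned. Without messages, size
$O(\log n)$ is achievable on every graph with $n$ nodes, and this is optimal
on bounded-degree expanders. If all nodes apply the same linear law to the sum
of their occupancies, then some trees of degree three need size of order
$\sqrt n$, and proportional-integral control attains this order on all
bounded-degree graphs. On $d$-dimensional meshes and tori,
proportional-integral control with fixed gains needs size of order exactly
$n^{(d-1)/(4d-2)}$. For $d\le4$ no fixed rational transfer function applied to
that sum has a better order, while a time-varying law with two states per node
needs only constant size.
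\end{abstract}

\section{Introduction}

This paper is about the amount of buffering needed for bittide
synchronization. In a bittide network, each machine sends one frame on each of
its links at every tick of its own clock, and consumes one frame from the
\emph{elastic buffer} that terminates each incoming link. A buffer therefore
records the accumulated phase difference between two neighbors. Each machine
steers its oscillator using these occupancies. A single overflow or underflow
is fatal, and larger buffers mean longer communication delays. The basic design
question is thus how large the \emph{peak} occupancy can be, over all links,
all times and all oscillators that meet their tolerance.

Lall, Ca\c{s}caval, Izzard and Spalink~\cite{res} analyzed
proportional-integral (PI) control of this mechanism. They expressed the $L_2$
norm of the occupancies through the resistance distances of the graph, and
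proposed choosing topologies accordingly. They pointed out that this is only a
heuristic for avoiding overflow, and they left aside the case where the
frequency errors are bounded in the $\infty$-norm.

We treat that case for the peak occupancy itself, both for PI control and for
linear control in general. Our model is the zero-latency fluid model
of~\cite{res}, with constant frequency errors, and with synchronous sampling.
Theorem~\ref{thm:opt} identifies the graph quantity that takes the place of
resistance. It is a lower bound for every linear controller, and is attained
within a universal factor when messages are allowed. It is smallest on paths
and trees, and of the largest possible order on expanders.
Theorems~\ref{thm:ident}--\ref{thm:lti} give the further cost of using the
same law at every node and of using a time-invariant law.
Table~\ref{tab} collects the resulting growth rates. Finally,
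Theorem~\ref{thm:db} exhibits a network of bounded degree and logarithmic
diameter on which PI control needs only polylogarithmic buffers.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
class of linear controllers & $d$-dimensional mesh or torus & worst graph of degree $\le\Delta$\\
\hline
PI & $n^{(d-1)/(4d-2)}$ & $\sqrt n$\\
identical, time-invariant & $n^{\min\{(d-1)/(4d-2),\,1/d\}}$ & $\sqrt n$\\
identical & $1$ & $\sqrt n$\\
decentralized & $1$ & $\log n$\\
\hline
\end{tabular}
\caption{Order of the least achievable buffer size, for fixed $d\ge1$ and
$\Delta\ge3$. Each entry is both an upper and a lower bound. In the middle
column the controller is held fixed as $n$ grows.}
\label{tab}
\end{table}

\paragraph{Prior work.}
The mechanism is due to Spalink~\cite{spalink}, and its frame-level model
appears in~\cite{bms}. Steady-state occupancies and their recentering are
studied in~\cite{center,occ}. Limits of local linear feedback on lattices are
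known for variance measures~\cite{coherence,dynamic}, where higher dimension
helps. For the peak under PI control we find the opposite dependence. Wave-like
transients in one dimension are analyzed in~\cite{cantos}, and the instability
caused by additional integrators in~\cite{fragile}. Gradient clock
synchronization~\cite{llw,lenzen} also bounds peak differences between
neighbors. Its logarithmic lower bound comes from drifts and measurement errors
that vary in time. Our lower bounds hold with constant frequencies and exact
measurements, and come from the structure of the controller.

The proofs borrow several ideas. Random partitions of graphs are studied
in~\cite{kpr,bartal,mpx}. Their relation to slowly varying families of
probability measures is familiar from metric labeling~\cite{kt}, Lipschitz
extension~\cite{leenaor} and property~A~\cite{yu}. Our signaling schedule
adapts the pipelining argument of~\cite{lp}. Growth in $L_1$ of viscous waves on
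$\R^d$ is classical~\cite{hz,shibata}; our exponent arises from the time at
which a finite mesh stops this growth. Jacobi polynomial iterations were used
for averaging in~\cite{bbg}, and the spectral decomposition of de Bruijn graphs
is in~\cite{dt}.

\section{Modeling}

Let the graph be connected, with node set $V$ of size $n\ge2$, oriented
incidence matrix $B$ and Laplacian $L=BB^\tp$. We measure time in sampling
periods and subtract the nominal frequency, which has no effect on the buffers.
The vector $\wu\in\R^n$ then holds the constant errors of the uncorrected
oscillators. For $t=0,1,2,\dots$ the dynamics are
\begin{equation}\label{eq:model}
\theta(t+1)=\theta(t)+\wu+c(t),\qquad \theta(0)=0,\qquad
\delta(t)=-B^\tp\theta(t).
\end{equation}
Here $\theta$ holds the clock phases, $c$ the frequency corrections, and
$\delta$ the offsets of the buffers from their midpoints. As in~\cite{res},
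latency and quantization are neglected. Sampling limits the speed at which
information crosses the network. Without such a limit, high gain would make
$\delta$ arbitrarily small.

\paragraph{Peak gain.}
Our measure of performance is
\[
g=\sup_{t\ge0}\ \sup_{\wu\ne0}\ \frac{\norm{\delta(t)}_\infty}{\norm{\wu}_\infty}.
\]
Under linear control with oscillator tolerance $\rho$, buffers of size $2\rho g$
are necessary and sufficient. Since $\delta(1)=-B^\tp\wu$, we always have
$g\ge2$. For a matrix, $\norm{\cdot}_\infty$ is the largest absolute row sum. We
write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if also
$Y\lesssim X$.

\section{Controllers}

We consider four classes of linear controllers, each contained in the one
before.
\begin{enumerate}[i)]
\item In a controller \emph{with messages}, $c_i(t)$ is a linear function of
those $\delta_l(s)$ for which link $l$ has an endpoint within distance $t-s$ of
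node $i$. The coefficients may depend on the graph, the node and the time.
\item A \emph{decentralized} controller uses only the links at node $i$. This
is the restriction imposed in bittide, where controllers may not mark or
inspect frames.
\item An \emph{identical} controller has the form
$c_i(t)=\sum_{s\le t}\kappa_{ts}r_i(s)$, where $r=B\delta=-L\theta$ is the
summed occupancy used in~\cite{res}, and $\kappa_{ts}$ does not depend on $i$.
\item A \emph{time-invariant} controller is an identical controller $c=K(z)r$,
with $K$ real, rational and proper.
\end{enumerate}
For an identical controller, induction on $t\ge1$ gives
\begin{equation}\label{eq:poly}
\theta(t)=f_t(L)\wu,\qquad f_t(0)=t,\qquad \deg f_t\le t-1,
\end{equation}
for polynomials $f_t$. PI control is the case $K(z)=a+b/(z-1)$. On graphs of
degree at most $\Delta$ we take
\begin{equation}\label{eq:gains}
0<b<a\le 1/(2\Delta).
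\end{equation}
Then, for $0<\lambda\le2\Delta$, both roots of the characteristic polynomial
$(z-1)^2+a\lambda(z-1)+b\lambda$ lie in the open unit disc, because it is
positive at $z=\pm1$ and its constant term lies in $(0,1)$.

\section{Optimal Buffer Size}

All proofs are deferred to the Appendix. For an integer $R\ge1$, a
\emph{clustering of radius $R$} is a map $\pi:V\to V$ with
$\dist(x,\pi(x))\le R$ for all $x$. It \emph{cuts} the edge $xy$ if
$\pi(x)\ne\pi(y)$. Let $p(R)$ be the least number such that some random
clustering of radius $R$ cuts each edge with probability at most $p(R)$. The
\emph{partition modulus} of the graph is
\[
\sigma=\max\Bigl\{1,\ \max_{R\ge1}R\,p(R)\Bigr\}.
\]

\begin{thm}\label{thm:opt}
For every connected graph the following hold in the model~\eqref{eq:model}.
\begin{enumerate}[i)]
\item Every linear controller, with or without messages, has $g\ge\sigma/2$.
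\item Some linear controller with messages has $g\le64\sigma$.
\item Some decentralized linear controller has $g\le C\log n$, where $C$ is a
universal constant.
\end{enumerate}
The controllers in ii) and iii) satisfy
$\norm{c(t)}_\infty\le14\norm{\wu}_\infty$ for all $t$.
\end{thm}

\paragraph{The effect of the graph.}
A tree has $\sigma=1$, as one sees by cutting every $R$th level with a random
offset. Planar graphs have bounded $\sigma$~\cite{kpr,leenaor}, and every graph
has $\sigma\le8\log n$ by Lemma~\ref{lem:mpx}. Now suppose that the degrees are
at most $\Delta$, and that every set $S$ of at most $n/2$ nodes has at least
$\phi|S|$ outgoing edges. If $\Delta^{R+1}\le n/2$, each cluster has at most
$n/2$ nodes, so at least a fraction $\phi/\Delta$ of the edges is cut. Hence
$\sigma\asymp\log n$ on bounded-degree expanders, and there part~iii) is
optimal. These graphs have bounded resistance distances, whereas a path has
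resistance $n-1$ between its ends. The two criteria therefore rank these
networks in opposite orders.

\paragraph{The effect of the controller.}
Theorem~\ref{thm:opt} lets different nodes use different coefficients. Giving
up this freedom raises the worst case from $\log n$ to $\sqrt n$.

\begin{thm}\label{thm:ident}
There is a universal constant $C$ such that, for each $n\ge2$, there is a tree
with $n$ nodes and degree at most three on which every identical controller has
$g\ge\sqrt n/C$. Conversely, PI control with gains~\eqref{eq:gains} has
$g\le2\sqrt{n/b}$ on every connected graph of degree at most $\Delta$.
\end{thm}

The lower bound allows unlimited memory and arbitrary time-varying gains, chosen
with knowledge of the tree. So PI control is minimax optimal among identical
controllers, up to a factor depending on $\Delta$.

Both lower bounds pass, by linearization, to nonlinear controllers of the same
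structure that vanish and are differentiable at $\delta=0$. They do not pass to
nonsmooth ones. For example, the max-plus rule
$c_i=\max_{\dist(i,j)\le1}(\theta_j-\theta_i)$ makes~\eqref{eq:model}
nonexpansive in the $\infty$-norm. Then
$\norm{\theta(t+1)-\theta(t)}_\infty\le\norm{\wu}_\infty$, which gives $g\le2$.
In this model, $\sigma$ is thus the price of linearity.

\section{Proportional-integral control}

We next consider the mesh and the torus with side $N\ge3$ in dimension $d$, so
that $n=N^d$ and $\Delta=2d$. Let
\[
\alpha=\frac{d(d-1)}{4d-2}.
\]
In this section, implied constants depend only on $d$ and on the controller.

\begin{thm}\label{thm:mesh}
On the mesh and the torus, PI control with fixed gains~\eqref{eq:gains} has
\[
g\asymp N^\alpha=n^{(d-1)/(4d-2)}.
\]
The same holds, for any fixed $a,b>0$, for the continuous-time system
of~\cite{res}, which is $\ddot\theta+aL\dot\theta+bL\theta=0$ with $\theta(0)=0$
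and $\dot\theta(0)=\wu$.
\end{thm}

The peak gain is thus bounded on paths and rings, and has order $n^{1/6}$ in two
dimensions and $n^{1/5}$ in three. A mesh is obtained by adding edges to a
Hamiltonian path. Adding edges never harms the $L_2$ performance~\cite{res}, but
here it raises the peak by a power of $n$.

\begin{thm}\label{thm:lti}
On the mesh and the torus the following hold.
\begin{enumerate}[i)]
\item Every fixed time-invariant controller has
$g\gtrsim N^{\min\{\alpha,1\}}$. If $K$ has a pole at $z=1$, then
$g\gtrsim N^\alpha$.
\item Proportional control, $K=a$ with $0<a\le1/(4d)$, has $g\lesssim N$.
\item The identical controller given by $c(0)=v(0)=0$ and, for $t\ge1$,
\[
v(t)=\frac{(t-1)v(t-1)+\frac{t+d}{2dt}\,r(t)}{t+2d+1},\qquad
c(t)=t\,v(t)+\sum_{s=1}^tv(s),
\]
has $g\lesssim1$, and $\delta(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{thm}

We have $\alpha<1$ exactly when $d\le4$. Among fixed time-invariant controllers,
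PI control therefore has the best order for $d\le4$, and proportional control
has the best order for $d\ge5$.

\subsection{Worst-Case Frequencies}

For the $L_2$ criterion the worst error profile is the Fiedler
vector~\cite{res}. For the peak on a mesh with $d\ge2$ it is quite different.
Integral action makes the phases behave like a viscous wave, in which wavelength
$w$ survives until time $w^2$. A spherical pattern of errors with radius $w^2$
and thickness $w$ focuses on one link, with amplification $w^{(d-1)/2}$. The
sphere may be much wider than the mesh, in which case it is folded into it many
times. It fits with little overlap as long as its volume $w^{2d-1}$ is small
compared with $N^d$. This is the source of the exponent $\alpha$.

Such patterns are highly correlated. For independent errors with a common mean
and variance $s^2$, inequality~\eqref{eq:energy} below bounds the variance of
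$\delta_l(t)$ by $4s^2/b$ times the resistance distance across link $l$. In that
setting resistance remains a useful guide.

\subsection{A Topology with Small Buffers}

The de Bruijn graph has node set $\{-1,1\}^k$. For each word $x_0\cdots x_k$ it
has an edge joining $x_0\cdots x_{k-1}$ to $x_1\cdots x_k$. It has one double
edge, and two loops which play no role. Its degree is at most four and its
diameter is at most $k=\log_2n$.

\begin{thm}\label{thm:db}
On the de Bruijn graph all resistance distances are at most $20$, and PI control
with fixed gains $0<b<a\le1/8$ has $g\lesssim\log^2n$.
\end{thm}

The three-dimensional torus also has bounded resistance distances, yet its peak
gain has order $n^{1/5}$.

\section{Conclusions}

We have found the order of the optimal buffer size for several classes of linear
bittide controllers. With messages it is the partition modulus of the graph.
Without messages its worst case over bounded-degree graphs is $\log n$, which
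becomes $\sqrt n$ for identical controllers. On meshes, the size needed by PI
control is set by the focusing of waves.

These results concern the fluid model. The time-varying constructions use the
common start and the constancy of the frequencies, and we have not shown that
they tolerate quantization or noise. We also leave open whether a decentralized
linear controller attains $O(\sigma)$ on every graph.

\section*{Appendix: Proofs}

We use two known results. The first is the clustering of Miller, Peng and Xu.

\begin{lem}[\cite{mpx}]\label{lem:mpx}
For each $R\ge1$ there is a random clustering $\pi$ of radius $R$ that cuts each
edge with probability at most $8(\log n)/R$, together with a function
$T:V\to[0,R]$ having the following properties. Across each edge $T$ changes by
at most one. Each $x$ with $\pi(x)\ne x$ has a neighbor $y$, its \emph{parent},
with $\pi(y)=\pi(x)$ and $T(y)=T(x)-1$.
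\end{lem}

To obtain this form, take independent exponential variables $E_z$ of rate
$\beta=2(\log n)/R$. Let $T(x)=R+\min_z(\dist(x,z)-E_z)$, and let $\pi(x)$ be
the minimizer, which is almost surely unique. The parent is the next node on a
shortest path to $\pi(x)$. An edge at $x$ is cut only if the two smallest values
in the minimum differ by at most $2$. By the memoryless property this has
probability at most $2\beta$. Finally, condition on $\max_zE_z\le R$, an event of
probability at least $1/2$.

The \emph{kernel} of a function $\mu$ on $[-\pi,\pi]^d$ is
$x\mapsto(2\pi)^{-d}\int\mu(\xi)e^{ix\cdot\xi}\,d\xi$, for $x\in\Z^d$.

\begin{lem}\label{lem:four}
Let $w\ge1$, and let $F$ be smooth and supported in $\{|\eta|\le2\}\subset\R^d$.
\begin{enumerate}[i)]
\item The kernel of $F(w\xi)$ has $\ell_1$ norm at most $C_d\norm{F}_{C^{d+1}}$.
\item Let $d\ge2$ and $\tau\ge0$, and let $F$ vanish for $|\eta|<1/2$. For each
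$M$ there are $C$ and $M'$, depending only on $d$ and $M$, such that the kernel
of $e^{\pm i\tau|\xi|}F(w\xi)$ is bounded in modulus by
\[
C\norm{F}_{C^{M'}}\,w^{-d}\,(1+\tau/w)^{-(d-1)/2}
\bigl(1+\bigl||x|-\tau\bigr|/w\bigr)^{-M}.
\]
\item If $d=1$ and $\mu$ is smooth and periodic, its kernel has $\ell_1$ norm at
most $C\bigl(\norm{\mu}_2+(\norm{\mu}_2\norm{\mu'}_2)^{1/2}\bigr)$.
\end{enumerate}
\end{lem}

Part~i) is integration by parts, and part~iii) is the Carlson--Beurling
inequality. Part~ii) is the standard bound for a frequency-localized wave. It
follows from stationary phase on the sphere~\cite[Section~1.2]{sogge} and
integration by parts in the radius.

\pf{Theorem~\ref{thm:opt}}
\emph{The lower bound.} Fix $R$, let $t=R+1$, and write $\theta(t)=F\wu$. By
induction on time, the row $F_x$ is supported within distance $t-1=R$ of $x$. If
$\wu=\one$, then all measurements and corrections vanish. Hence $F\one=t\one$
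and $\norm{F_x}_1\ge t$. Define probability vectors
$\nu_x=|F_x|/\norm{F_x}_1$. For an edge $xy$,
\[
\norm{\nu_x-\nu_y}_1\le2\norm{F_x-F_y}_1/\norm{F_x}_1\le2g/t.
\]
As in~\cite{kt}, draw independent uniform points $(z_j,U_j)$ of $V\times[0,1]$,
and let $\pi(x)=z_j$ for the first $j$ with $U_j<\nu_x(z_j)$. This clustering has
radius $R$. It cuts $xy$ only if the first point accepted by either endpoint is
rejected by the other. That event has probability
$\norm{\nu_x-\nu_y}_1/\sum_z\max\{\nu_x(z),\nu_y(z)\}\le2g/t$. Thus
$Rp(R)\le2g$. Together with $g\ge2$, this proves~i).

\step{A reference trajectory}
Assume $\norm{\wu}_\infty\le1$. Suppose $\Lambda\ge1$, and $M_0=I,M_1,M_2,\dots$
are stochastic matrices with
\begin{equation}\label{eq:M}
\norm{B^\tp M_j}_\infty\le2\Lambda\,2^{-j}.
\end{equation}
Let $t_j=2^{j+3}$. Set $M(t)=I$ for $t\le t_1$. For $j\ge1$, let $M(t)$ move
linearly from $M_{j-1}$ to $M_j$ on $[t_j,t_{j+1}]$. Define
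$\bar u(t)=t(M(t)-I)\wu$. For $t_j\le t<t_{j+1}$ we have $t\le16\cdot2^j$,
$\norm{B^\tp M(t)}_\infty\le4\Lambda2^{-j}$ and
$\norm{M(t+1)-M(t)}_\infty\le2/t_j$. Consequently, for all $t$,
\begin{equation}\label{eq:ref}
\norm{B^\tp(t\wu+\bar u(t))}_\infty\le64\Lambda,\qquad
\norm{\bar u(t+1)-\bar u(t)}_\infty\le6.
\end{equation}
Write $\theta(t)=t\wu+u(t)$, so that choosing $c_x(t)$ amounts to choosing
$u_x(t+1)$. Node $x$ can compute $\bar u_x(t+1)$ at time $t$ provided that, for
each $j\ge1$, it knows its own entry of $(M_j-I)\wu$ by time $t_j$.

\step{With messages}
For $j\ge1$, let row $x$ of $M_j$ be the distribution of $\pi(x)$ under an
optimal random clustering of radius $2^j$. Then~\eqref{eq:M} holds with
$\Lambda=\sigma$. By time $2^j$, node $x$ can compute $\wu_z-\wu_x$ for all $z$
within distance $2^j$, by summing entries of $\delta(1)$ along paths. We may
therefore take $u=\bar u$, and~\eqref{eq:ref} gives~ii).

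\step{Without messages}
For $R=2^j$ with $j\ge1$, draw $R$ independent pairs $(\pi_e,T_e)$ from
Lemma~\ref{lem:mpx}. The expected number that cut a given edge is at most
$8\log n$. By the Chernoff bound, this number exceeds $48\log n$ with probability
at most $2^{-48\log n}<n^{-2}$. Fix an outcome in which this happens for no
edge, and define
\[
(M_j\wu)_x=\frac1R\sum_{e=1}^R\wu_{\pi_e(x)}.
\]
Then~\eqref{eq:M} holds with $\Lambda=48\log n$.

The nodes pass values to each other through their phases. Let $u(0)=u(1)=0$. In
\emph{slot} $h\ge1$ set
\[
u(2h)=\bar u(2h),\qquad u(2h+1)=\bar u(2h)+s(h),
\]
where node $x$ chooses $s_x(h)$ at time $2h$. For each neighbor $y$, node $x$
learns $\wu_y-\wu_x$ at time $1$. Between times $2h$ and $2h+1$ it sees
$\theta_y-\theta_x$ change by $\wu_y-\wu_x+s_y(h)-s_x(h)$. So it knows $s_y(h)$
before slot $h+1$.

Stages $j=1,2,\dots$ use consecutive blocks of $2R$ slots, where $R=2^j$. At node
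$x$, sort the indices $e$ lexicographically by $(T_e(x),e)$, and let
$k_e(x)\in\{1,\dots,R\}$ be the rank of $e$. In slot
$\lfloor T_e(x)\rfloor+k_e(x)$ of the block, node $x$ sends
$\wu_{\pi_e(x)}-\wu_x$. These slots are distinct and lie in $\{1,\dots,2R\}$. In
the other slots it sends zero.

We check that this value is available. It is zero if $\pi_e(x)=x$. Otherwise let
$y$ be the parent of $x$ for $\pi_e$. If $e'$ precedes $e$ at $y$, then it also
does so at $x$, since $T_{e'}(x)\le T_{e'}(y)+1$ and $T_e(x)=T_e(y)+1$. Thus
$k_e(y)\le k_e(x)$, and $y$ sends its value in an earlier slot. Node $x$ adds
$\wu_y-\wu_x$ to it.

The first $j$ stages use fewer than $4\cdot2^j$ slots, so they end before time
$t_j$. Node $x$ then averages its $R$ values to obtain its entry of $(M_j-I)\wu$.
The schedule depends only on the graph, so the controller is linear and
decentralized. Since $\norm{s(h)}_\infty\le2$, \eqref{eq:ref} gives
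$\norm{u-\bar u}_\infty\le8$ and $\norm{c}_\infty\le14$. Hence
$g\le64\Lambda+16$. \qed

\pf{Theorem~\ref{thm:ident}}
\emph{The upper bound.} Fix $0<\lambda\le2\Delta$, write $f_t=f_t(\lambda)$, and
let $v_t=f_{t+1}-f_t$ and $\mu=(a-b)\lambda$. Then $f_0=0$, $v_0=1$ and
\[
v_{t+1}-v_t+\mu v_t+b\lambda f_{t+1}=0.
\]
Let $E_t=(1-\mu/2)v_t^2+b\lambda f_tf_{t+1}$. Multiplying the recursion by
$v_t+v_{t+1}=f_{t+2}-f_t$ gives $E_{t+1}-E_t=-\frac\mu2(v_t+v_{t+1})^2$. Since
$a\lambda\le1$, it follows that
\[
\tfrac12v_t^2+\tfrac14b\lambda(f_t+f_{t+1})^2\le E_t\le E_0\le1.
\]
Therefore
\begin{equation}\label{eq:energy}
|f_t(\lambda)|\le(b\lambda)^{-1/2}+2^{-1/2}\le2(b\lambda)^{-1/2}.
\end{equation}
Thus $\norm{\delta(t)}_2\le2b^{-1/2}\norm{\wu}_2$, which gives
$g\le2\sqrt{n/b}$.

\step{Trees with a prescribed eigenvalue}
Let $H_k$ consist of the first $k$ nodes of the infinite binary tree in
breadth-first order, with root $o$. The inverse of $L_{H_k}+e_oe_o^\tp$ is the
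matrix $G$ whose $(x,y)$ entry counts the common ancestors of $x$ and $y$, each
node being its own ancestor. Let $\Lambda_k$ be its largest eigenvalue. All
entries are at least one, so $\Lambda_k\ge k$. Passing from $k-1$ to $k$ adds one
row and column to a positive definite matrix, so
\begin{equation}\label{eq:gap}
\Lambda_k\le\Lambda_{k-1}+1+\log_2k.
\end{equation}
Let $v$ be the Perron vector, scaled so that its largest entry $v_x$ equals one.
The row of the root gives $\sum_yv_y=\Lambda_kv_o$. At most $4k2^{-j}$ entries of
row $x$ are $j$ or more, so
$\sum_yG_{xy}^2\le4k\sum_{j\ge1}(2j-1)2^{-j}=12k$. By the Cauchy--Schwarz
inequality,
\[
\Lambda_k^2=(Gv)_x^2\le12k\sum_yv_y^2\le12k\Lambda_kv_o,
\]
and so $v_o\ge1/12$.

Join the roots of two copies of $H_k$ to a new middle node, and attach that node
to any other graph. The vector equal to $v$ on one copy, $-v$ on the other and
zero elsewhere is a Laplacian eigenvector with eigenvalue $1/\Lambda_k$. Taking
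it as $\wu$ shows that
\begin{equation}\label{eq:test}
|f_t(1/\Lambda_k)|\le12g.
\end{equation}

\step{The tree}
Since $g\ge2$, we may assume that $n$ is large. Let $m$ be the largest odd
integer with $500m^2\le n$. For $1\le j\le J=\lceil12\sqrt m\rceil$, let $k_j$ be
the least $k$ with $\Lambda_k\ge(12m/j)^2$. Then $k_j\le(12m/j)^2+1$.
By~\eqref{eq:gap},
\[
y_j:=\Lambda_{k_j}^{-1/2}=\frac j{12m}+O(m^{-3/2}\log m).
\]
So every point of $[0,m^{-1/2}]$ is within $1/(6m)$ of some $y_j$. Attach the $J$
doubled trees to the first $J$ nodes of a path. They have at most $474m^2+3J$
nodes in all. Choose the length of the path so that the total is $n$. The path
then has more than $J+2m+2$ nodes.

Consider an edge in the middle of the free part of the path.
By~\eqref{eq:poly}, its row of $B^\tp f_m(L)$ is the same as on $\Z$. The Fourier
transform of this row is bounded by its $\ell_1$ norm, so
$|y\,f_m(y^2)|\le g$ for $|y|\le2$. Define
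\[
F(y)=\frac{f_m(y^2)}m\cdot\frac{\sin(m\arcsin(y/2))}{my/2}.
\]
This is an even polynomial of degree at most $3m$, with $F(0)=1$. On $[-2,2]$ the
second factor is at most $\min\{1,2/(m|y|)\}$ in modulus.

Suppose $g\le m/2$. Then $|F(y)|\le1/(my^2)$, so the maximum $A\ge1$ of $|F|$ on
$[-2,2]$ is attained in $[0,m^{-1/2}]$. Bernstein's inequality gives
$|F'(y)|\le3mA/\sqrt{4-y^2}\le3mA$ for $|y|\le1$. Hence $|F(y_j)|\ge1/2$ for some
$j$. But $|F(y_j)|\le12g/m$ by~\eqref{eq:test}. In all cases $g\ge m/24$. \qed

\pf{Theorems~\ref{thm:mesh} and~\ref{thm:lti}}
Let $V=\{0,\dots,N-1\}^d$. For the torus, let $\Gamma$ be the group of
translations by $N\Z^d$. For the mesh, let $\Gamma$ be generated by the
reflections in the planes $x_j=-\frac12$ and $x_j=N-\frac12$. In both cases
$\Gamma$ acts freely on $\Z^d$, and vectors in $\R^V$ correspond to
$\Gamma$-invariant functions. On these, $L$ acts as the Fourier multiplier
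$\lambda(\xi)=\sum_j4\sin^2(\xi_j/2)$. By symmetry it is enough to consider links
from $x$ to $x+e_1$. Up to sign, the offset of such a link is $(h_t*\wu)(x)$,
where $h_t$ is the kernel of
\[
\mu_t(\xi)=(e^{i\xi_1}-1)f_t(\lambda(\xi)).
\]
For a summable kernel $h$, the largest value of $|(h*\wu)(x)|$ over
$\norm{\wu}_\infty\le1$ is
\[
[h]_x=\sum_{v\in V}\Bigl|\sum_{\gamma\in\Gamma}h(x-\gamma v)\Bigr|.
\]
If $h$ is the kernel of $\mu$, then
\begin{equation}\label{eq:two}
[h]_x\le\norm h_1,\qquad [h]_x\le\Bigl(\sum_\xi|\mu(\xi)|^2\Bigr)^{1/2},
\end{equation}
where $\xi$ runs over $(\pi/N)\Z^d\cap(-\pi,\pi]^d$. The second bound follows from
the Cauchy--Schwarz and Parseval relations on the torus of side $2N$, since every
$\Gamma$-invariant function has period $2N$. Below, $c_0$ denotes a small positive
constant.

\step{The slow modes}
Suppose $K$ has a simple pole at $z=1$ with residue $b>0$. Write
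$K=U(z)/((z-1)D(z))$ with $D$ monic and $D(1)\ne0$. Transforming~\eqref{eq:model}
gives
\[
f_t(\lambda)=\frac1{2\pi i}\oint\frac{z^tD(z)}{(z-1)^2D(z)+\lambda U(z)}\,dz
\]
over a large circle. Let $\lambda=y^2$ be small. The inverse function theorem,
applied to $(z-1)\sqrt{D/U}=iy$, shows that the two roots of the denominator near
$1$ are $e^{s(\pm y)}$, where $s$ is analytic and
\[
s(y)=i\sqrt b\,y+O(y^2).
\]
Dividing the denominator by the two corresponding linear factors leaves a
polynomial $\sum_jq_j(\lambda)z^j$, whose coefficients are analytic in $\lambda$.
The residue theorem gives
\begin{equation}\label{eq:modes}
\sum_jq_j(\lambda)f_{t+j}(\lambda)=\frac{A(y)e^{ts(y)}-A(-y)e^{ts(-y)}}y,
\end{equation}
with $A$ analytic near zero and $A(0)\ne0$.

For PI control the left side is just $f_t(\lambda)$. For small real $y$ we then
have $|e^{s(y)}|^2=1-(a-b)y^2$, so $\operatorname{Re}s(y)\le-c_0y^2$. Also
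$f_t(\lambda)$ decays exponentially in $t$, uniformly on a complex neighborhood of
any compact subset of $(0,4d]$. The continuous-time system has the same
form~\eqref{eq:modes} and the same decay properties, with
$s(y)=-ay^2/2+iy\sqrt{b-a^2y^2/4}$. We use no other properties of PI control.

Fix a smooth radial function $\chi$, supported in $1/2\le|\eta|\le2$, with
$\sum_{w\in2^\Z}\chi(w\xi)=1$ for $\xi\ne0$. For $w$ at least a large constant
$w_0$, let $h_{t,w}$ be the kernel of $\chi(w\xi)(e^{i\xi_1}-1)$
times~\eqref{eq:modes}, where $y=\sqrt{\lambda(\xi)}$. Regard the factors as
functions of $\eta=w\xi$ on the support of $\chi$. In every $C^k$ norm,
\[
(e^{i\xi_1}-1)A(\pm y)/y=O(1),\qquad s(\pm y)\mp i\sqrt b\,|\xi|=O(w^{-2}).
\]
So the multiplier equals $\sum_\pm e^{\pm i\sqrt b\,t|\xi|}F_\pm(w\xi)$, with
$\norm{F_\pm}_{C^k}\lesssim e^{-c_0t/w^2}$. This holds for all $t$ in the PI case,
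and for $t\le2w^2$ in general. Under these conditions and for $w\le t$,
Lemma~\ref{lem:four}~ii) gives, for $d\ge2$,
\begin{equation}\label{eq:shell}
|h_{t,w}(x)|\lesssim e^{-c_0t/w^2}w^{-d}(w/t)^{(d-1)/2}S_t(x),\qquad
S_t(x)=\Bigl(1+\frac{\bigl||x|-\sqrt b\,t\bigr|}w\Bigr)^{-2d-2}.
\end{equation}

\step{The upper bound for PI control}
We claim that
\begin{equation}\label{eq:l1}
\norm{h_t}_1\lesssim(1+t)^{(d-1)/4}.
\end{equation}
This is clear for bounded $t$, so let $t$ be large. Outside any fixed
neighborhood of $\xi=0$, the derivatives of $\mu_t$ are bounded uniformly in $t$.
After a smooth cutoff, that part contributes $O(1)$.

Suppose $d\ge2$. Since $\sum_xS_t(x)\lesssim wt^{d-1}$, the dyadic pieces with
$w_0\le w\le t$ contribute at most a constant times
\[
\sum_we^{-c_0t/w^2}(t/w)^{(d-1)/2}\lesssim t^{(d-1)/4}.
\]
By~\eqref{eq:modes} and the maximum principle, $|f_t(\lambda)|\lesssim t$ on the
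complex disc $|\lambda|\le9/t^2$. By Cauchy's estimates, the pieces with $w>t$
therefore sum to $F(t\xi)$, where $F$ has bounded derivatives. They contribute
$O(1)$ by Lemma~\ref{lem:four}~i).

Suppose $d=1$. With $y=2\sin(\xi/2)$, near zero $\mu_t$ is the sum of the two
smooth terms $\pm ie^{i\xi/2}A(\pm y)e^{ts(\pm y)}$. Multiply each by the cutoff
and by $e^{\mp i\lfloor\sqrt b\,t\rfloor\xi}$, which only shifts its kernel. The
result is $O(e^{-c_0t\xi^2})$, with derivative $O((1+t|\xi|)e^{-c_0t\xi^2})$. The
two $L_2$ norms are $O(t^{-1/4})$ and $O(t^{1/4})$, so
Lemma~\ref{lem:four}~iii) completes the proof of~\eqref{eq:l1}.

For every $d$ we also have $\mu_t(0)=0$ and
$|\mu_t(\xi)|\lesssim e^{-c_0t|\xi|^2}$. Hence~\eqref{eq:two} gives
\[
[h_t]_x\lesssim\min\bigl\{(1+t)^{(d-1)/4},\ (N^2/t)^{d/4}\bigr\}.
\]
Use the first bound for $t\le N^{2d/(2d-1)}$ and the second afterwards. This
yields $g\lesssim N^\alpha$.

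\step{The lower bound for a simple pole with $b>0$}
For $d=1$, or for bounded $N$, we need only $g\gtrsim1$. In discrete time
$g\ge2$, and in continuous time $\theta(t)=t\wu+O(t^2)$ for small $t$. So let
$d\ge2$, let $N$ be large, and set $w=\lfloor\varepsilon N^{d/(2d-1)}\rfloor$ for
a small constant $\varepsilon$. Write $\langle\cdot\rangle$ for the average over
integers $t\in[w^2,2w^2]$.

Take $x=(\lfloor N/2\rfloor,\dots,\lfloor N/2\rfloor)$. Distinct points of its
orbit are at least $N/2$ apart. The kernels of $\chi(w\xi)q_j(\lambda(\xi))$ have
bounded $\ell_1$ norm by Lemma~\ref{lem:four}~i). They are even in each
coordinate, so convolution with them preserves $\Gamma$-invariance. Hence
\begin{equation}\label{eq:filter}
[h_{t,w}]_x\lesssim g.
\end{equation}

Expand the squared modulus of the numerator in~\eqref{eq:modes}, for $w\xi$ in the
support of $\chi$. The two diagonal terms are bounded below, since
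$t\operatorname{Re}s(\pm y)=O(1)$. The cross term is a bounded geometric sequence
in $t$ with ratio $\exp(2i\sqrt b\,y+O(y^2))$, so its average is $O(1/w)$. By
Parseval's identity, $\langle\norm{h_{t,w}}_2^2\rangle\gtrsim w^{-d}$.
By~\eqref{eq:shell}, $|h_{t,w}|\lesssim ZS_t\le Z$, where $Z=w^{-d-(d-1)/2}$.
Therefore
\begin{equation}\label{eq:mass}
\langle\norm{h_{t,w}}_1\rangle\gtrsim w^{-d}/Z=w^{(d-1)/2}.
\end{equation}

It remains to show that folding cancels little of this mass. Any summable family
satisfies
\[
\Bigl|\sum_\gamma a_\gamma\Bigr|\ge\sum_\gamma|a_\gamma|
-\sum_{\gamma\ne\gamma'}\min\{|a_\gamma|,|a_{\gamma'}|\},
\]
where the last sum is over ordered pairs, as one sees by separating a largest
term. Since $|x-\gamma v|=|\gamma^{-1}x-v|$, this gives
\begin{equation}\label{eq:fold}
[h_{t,w}]_x\ge\norm{h_{t,w}}_1-CZ\,O_t,\qquad
O_t=\sum_\zeta\sum_{u\in\Z^d}\min\{S_t(u),S_t(u-\zeta)\},
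\end{equation}
where $\zeta$ runs over the nonzero vectors $\gamma x-x$.

For $j\ge0$ put $W=2^jw$. Let $n_j(t,\zeta)$ count the $u$ for which both $|u|$
and $|u-\zeta|$ are within $W$ of $\sqrt b\,t$. Then
$O_t\lesssim\sum_j2^{-j(2d+2)}\sum_\zeta n_j(t,\zeta)$. A point that is counted
has $|u|,|u-\zeta|\le\varrho$, where $\varrho=(2\sqrt b+1)2^jw^2$. So
$|\zeta|\le2\varrho$, and
\[
\bigl|2u\cdot\zeta-|\zeta|^2\bigr|=\bigl||u|^2-|u-\zeta|^2\bigr|\le4W\varrho.
\]
Thus $u$ lies in a slab that does not depend on $t$ and has thickness
$4W\varrho/|\zeta|\ge1$. There are $O(W\varrho^d/|\zeta|)$ such lattice points, and
each is counted for $O(W)$ values of $t$. Since $d\ge2$ and the orbit is
$N/2$-separated, $\sum_{|\zeta|\le2\varrho}|\zeta|^{-1}\lesssim\varrho^{d-1}/N^d$.
Consequently
\[
\Bigl\langle\sum_\zeta n_j(t,\zeta)\Bigr\rangle
\lesssim\frac{W^2\varrho^{2d-1}}{w^2N^d}
\lesssim2^{j(2d+1)}\frac{w^{4d-2}}{N^d}.
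\]
Summing over $j$ gives
\[
Z\langle O_t\rangle\lesssim w^{(d-1)/2}\,\frac{w^{2d-1}}{N^d}
\le\varepsilon^{2d-1}w^{(d-1)/2}.
\]
For small $\varepsilon$, inequalities~\eqref{eq:filter}--\eqref{eq:fold} now give
$g\gtrsim w^{(d-1)/2}\asymp N^\alpha$. This completes Theorem~\ref{thm:mesh}.

\step{The other time-invariant controllers}
The smallest positive eigenvalue of $L$ satisfies $\lambda\asymp N^{-2}$. It has a
cosine eigenvector $v$ with $\norm{B^\tp v}_\infty\gtrsim\norm v_\infty/N$. So
$|f_t(\lambda)|\lesssim Ng$ for all $t$. If $g$ is finite, then
\begin{equation}\label{eq:abel}
(1-z^{-1})\sum_{t\ge0}f_t(\lambda)z^{-t}=\frac1{z-1+\lambda K(z)}
\end{equation}
is analytic for $|z|>1$, and is $O(Ng)$ for real $z>1$. If $K$ has no pole at $1$,
let $z\downarrow1$ to obtain $1\lesssim\lambda|K(1)|Ng$. Hence $g\gtrsim N$.

In the remaining cases $K(z)\sim b(z-1)^{-k}$ near $1$, where either $k\ge2$, or
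$k=1$ and $b<0$. The right side of~\eqref{eq:abel} then has $k+1$ poles with
$z-1=(-b\lambda)^{1/(k+1)}(1+o(1))$, one for each choice of root. For large $N$
one of them has $|z|>1$, so $g=\infty$. This proves Theorem~\ref{thm:lti}~i).

\step{Proportional control}
Here $\mu_t=\sum_{j<t}(e^{i\xi_1}-1)(1-a\lambda(\xi))^j$, and
$0\le1-a\lambda\le e^{-a\lambda}$. Consider the $j$th term. By
Lemma~\ref{lem:four}~i), its dyadic piece at scale $w\ge w_0$ has a kernel of
$\ell_1$ norm $O(w^{-1}e^{-c_0j/w^2})$. The part away from $\xi=0$ contributes
$O(e^{-c_0j})$. The total is $O((1+j)^{-1/2})$, which we use for $j\le N^2$. For
$j>N^2$ the second bound in~\eqref{eq:two} gives $O(N^{-1}e^{-c_0j/N^2})$. Summing
over $j$ proves Theorem~\ref{thm:lti}~ii).

\step{The time-varying controller}
Let $P_t$ be the Gegenbauer polynomial of degree $t$ and index $d+1$, scaled so
that $P_t(1)=1$. It satisfies
\[
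(t+2d+1)P_t(x)=2(t+d)xP_{t-1}(x)-(t-1)P_{t-2}(x),
\]
and $|P_t(\cos\vartheta)|\lesssim(1+t\vartheta)^{-d-1}$ for
$0\le\vartheta\le\pi/2$~\cite[Sections~4.7 and~7.33]{szego}. Put $X=I-L/(4d)$.
Induction using the recurrence shows that, for $t\ge1$,
\[
\theta(t)=tP_{t-1}(X)\wu,\qquad v(t)=\bigl(P_t(X)-P_{t-1}(X)\bigr)\wu.
\]
Hence $|\mu_t(\xi)|\lesssim t|\xi|(1+t|\xi|)^{-d-1}$. This tends to zero for each
$\xi$, so $\delta(t)\to0$. By Parseval's identity it also gives
$\norm{h_t}_2^2\lesssim t^{-d}$. The kernel $h_t$ is supported on at most
$(2t+1)^d$ points, so $\norm{h_t}_1\lesssim1$. This proves
Theorem~\ref{thm:lti}~iii). \qed

\pf{Theorem~\ref{thm:db}}
Assume $\norm{\wu}_\infty\le1$, and expand $\wu$ in the monomials
$\prod_{l\in A}x_l$. The constant term does not affect $\delta$. For
$1\le i\le j\le k$, collect the terms with $\min A=i$ and $\max A=j$. Their sum is
a function $F(x_i,\dots,x_j)$. It is obtained from $\wu$ by averaging over the
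coordinates outside $[i,j]$ and taking the odd part in $x_i$ and in $x_j$. Hence
$|F|\le1$.

Let $p=k-(j-i)$, and let $F_l(x)=F(x_l,\dots,x_{l+j-i})$ for $1\le l\le p$. Since
$F$ is odd in its first and last arguments,
\[
LF_l=2(2F_l-F_{l-1}-F_{l+1}),\qquad F_0=F_{p+1}=0.
\]
Thus $f_t(L)F_i=\sum_lG_lF_l$, where $G=f_t(2T)e_i$ and $T$ is the $p\times p$
tridiagonal matrix with entries $-1,2,-1$. Put $G_0=G_{p+1}=0$. Across the edge
$x_0\cdots x_k$, this function changes by
\[
\sum_{l=0}^p(G_l-G_{l+1})F(x_l,\dots,x_{l+j-i}).
\]
By odd reflection, $G$ is the restriction of the phase response to $e_i-e_{-i}$ on
a ring of $2p+2$ nodes, under PI control with gains $2a$ and $2b$. These gains
satisfy~\eqref{eq:gains} with $\Delta=2$. So~\eqref{eq:l1} with $d=1$ gives
$\sum_l|G_l-G_{l+1}|\lesssim1$. Summing over the $k(k+1)/2$ pairs $(i,j)$ gives
$g\lesssim k^2$.

Finally, the nonconstant monomials split into chains of translates, and $L$ acts
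on each chain as $2T$. There are at most $2^{k-p}$ chains of length $p$, and the
least eigenvalue of $2T$ is $8\sin^2(\pi/(2p+2))\ge8/(p+1)^2$. The monomials are
orthogonal and take the values $\pm1$, so
\[
L^\dagger_{xx}\le\sum_{p\ge1}2^{-p}\,p(p+1)^2/8=5.
\]
The resistance distance between $x$ and $y$ is at most
$2L^\dagger_{xx}+2L^\dagger_{yy}\le20$. \qed

\end{document}
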